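# Nonuniqueness of Time-Homogeneous Local Volatility from Single-Maturity Option Data with All Strikes Observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inverse problem of option pricing, in which a price follows a diffusion with an unknown time-independent local volatility and call prices are known for every strike at one maturity. A calibrated generalized diffusion always exists. Uniqueness is known only under additional hypotheses, such as knowledge of the volatility on an interval. We show that it fails in general. For every $k$, there are $k$ distinct smooth volatility functions, bounded above and away from zero, that give the same call prices at all strikes. For $k=2$, the common terminal law can be a mixture of six lognormal laws.

Much as in the PhiBE approach to continuous-time reinforcement learning, we compare the true coefficient with a surrogate built from one-step moments. Their ratio stays continuous as the diffusion degenerates to a Markov chain. This lets us transfer a four-state counterexample to smooth models, and it shows that nonuniqueness survives perturbations of the data. The same construction shows that the first two conditional moments at one lag do not determine a driftless scalar diffusion.

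## 1 Introduction

Asset prices are usually modeled in continuous time, but option markets report their risk-neutral law at only a few dates. In the simplest diffusion model that fits a volatility smile, the price solves $dX_t=\sigma(X_t)X_t\,dW_t$. Call prices at all strikes and one maturity $T$ give the law of $X_T$. Thus one function of one variable is to be recovered from another. Dupire's formula [8] would do this, but it requires a derivative in maturity, which a single date does not supply.

One approach treats the task as a parabolic inverse problem with final data. Bouchouev and Isakov [3, 4] formulated it in this way and proved that $\sigma$ is determined if it is already known on an interval. There are also uniqueness results for the linearization at a constant volatility [5] and for the zero-maturity limit [2].

General results on final data do not remove these restrictions. Isakov's theory [12] needs monotonicity in time, which a point initial condition does not provide. The recent global theorem of Lin and Lin [16] uses a specially chosen boundary input. In the other direction, [12] shows that the linear source problem can lose uniqueness. There the time-dependent weight of the source may be chosen freely, whereas here it is generated by the unknown diffusion.

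A second approach is probabilistic. If the maturity is an independent exponential time, the coefficient is an explicit function of the terminal law [6, 7]; see also [1]. For a deterministic maturity, Ekström, Hobson, Janson and Tysk [9] proved that every centered law is attained by a time-homogeneous generalized martingale diffusion; see also Noble [17]. The argument is topological and leaves uniqueness open, even for finitely supported laws.

Both approaches therefore stop at the same question, which to our knowledge has remained open: *do call prices at all strikes and one maturity determine a time-homogeneous local volatility?*

Part of our argument resembles the PhiBE method of Zhu [19], as developed by Yao, Zhang, Yang and Zhu [18]. It replaces the unknown generator by a surrogate made of one-step moments, which the data identify, and then compares the surrogate with the truth. In [18] the comparison is an $O(\Delta t)$ estimate. We make a similar comparison at a step of arbitrary length. The true coefficient is the surrogate times a ratio that remains regular however rough the model is. Calibration then becomes a compact fixed-point problem for that ratio.

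We answer the question in the negative, in three steps. First, we construct birth–death chains with the same states and terminal law but different rates. Second, we show that each such solution persists when the terminal law is smoothed. Third, we prove two-sided bounds for every volatility calibrated to a lognormal mixture. The same construction also shows that the moment surrogates of [18] do not determine the diffusion.

Section 2 introduces the surrogate, and Section 3 gives the finite-dimensional construction. Section 4 states the component results and assembles the main theorem. Section 5 discusses limitations. The remaining proofs are in the appendices.

## 2 Problem setup and the one-step surrogate

### 2.1 Local volatility with single-maturity data

We take interest rates to be zero and consider
$$
dX_t=\sigma(X_t)X_t\,dW_t,\qquad X_0=x_0>0,\qquad C_\sigma(T,y):=\mathbb E(X_T-y)^+ .
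$$
Let $\mathcal V$ be the set of $\sigma\in C^\infty(0,\infty)$ with $0<\inf\sigma\le\sup\sigma<\infty$. For $\sigma\in\mathcal V$, the process is a positive martingale, and knowing $C_\sigma(T,\cdot)$ is equivalent to knowing the law of $X_T$. The process $cX_{t/T}$ has volatility $T^{-1/2}\sigma(\cdot/c)$. We may therefore take $T=1$ and choose $x_0$ freely.

Call a measure *regular* if it has a continuous positive density, which we denote by the same letter. A continuous positive $\sigma$ corresponds to the regular speed measure $m(y)=2/(\sigma(y)^2y^2)$. The generator is $m^{-1}\partial_y^2$, and the process is stopped if it reaches $0$. Write $\tau_y$ for the hitting time of $y$. We use three standard facts [13, Chapters 4–5].

**(F1)** The transition density $p_t(x,y)$ with respect to $m$ is positive, continuous and symmetric, and $p_t(y,y)$ is nonincreasing in $t$. If $y$ lies in the closed interval between $x$ and $z$, then $p_t(x,z)=\mathbb E_x[p_{t-\tau_y}(y,z);\tau_y<t]$.

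**(F2)** The Green function $G_\lambda=\int_0^\infty e^{-\lambda t}p_t\,dt$ has the form $\varphi_\lambda(x\wedge y)\psi_\lambda(x\vee y)$. It is the reproducing kernel of $\int u'^2+\lambda\int u^2\,dm$ on the closure of the compactly supported functions.

**(F3)** $X$ is a Brownian motion with local times $L^z_t$, time-changed by the inverse of $\frac12\int L_t^z\,m(dz)$. The integral $\int_0^1p_t(x_0,y)\,dt$ is half the expected local time of $X$ at $y$. In particular, it is nonincreasing in $m$.

### 2.2 A ratio that is defined for both diffusions and chains

For regular $m$, set
$$
v_m(y):=p_1(x_0,y),\qquad U_m(y):=\int_0^1p_t(x_0,y)\,dt,\qquad \rho_m:=\frac{v_m}{U_m}.
$$
The law of $X_1$ on $(0,\infty)$ is $v_m m$. Let $H$ be the Hilbert space of absolutely continuous $u$ on $[0,\infty)$ with $u(0)=0$ and $\|u\|^2:=\int u'^2<\infty$.

A *chain* is a measure $m=\sum_{i=1}^n m_i\delta_{y_i}$ with $m_i>0$ and $x_0=y_1>\dots>y_n>y_{n+1}:=0$. Put $c_0=0$ and $c_i=1/(y_i-y_{i+1})$. Let $D=\operatorname{diag}(m_i)$, and let $A$ be the symmetric tridiagonal matrix with $A_{ii}=c_{i-1}+c_i$ and $A_{i,i+1}=-c_i$.

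**Lemma 2.1 (Continuity and monotonicity).**

(a) *The map $m\mapsto(U_m,v_m)\in H\times H$ extends to all Radon measures on $(0,\infty)$ and is continuous under vague convergence. Both norms are at most $\sqrt{x_0}$, and*
$$
-U_m''+v_m\,m=\delta_{x_0}. \tag{1}
$$

(b) *For a chain, $U_m$ and $v_m$ are positive, linear between the points $y_i$, and constant above $x_0$. Their values at the atoms are*
$$
v=e^{-D^{-1}A}D^{-1}e_1,\qquad U=\int_0^1e^{-tD^{-1}A}D^{-1}e_1\,dt. \tag{2}
$$

(c) *For regular $m$, the ratio $\rho_m(y)$ is nondecreasing as $y$ moves away from $x_0$ in either direction.*

The proof is in Appendix A.

### 2.3 The surrogate identified by one step

The surrogate coefficients of [18] are
$$
b_{\Delta t}(x)=\frac{\mathbb E_x[X_{\Delta t}-x]}{\Delta t},\qquad 
\Sigma_{\Delta t}(x)=\frac{\mathbb E_x[(X_{\Delta t}-x)^2]}{\Delta t}. \tag{3}
$$
Option data come from a single starting point, so we resolve the second moment by strike.

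**Definition 2.2 (One-step surrogate).** For a regular probability law $\mu$ with mean $x_0$, define
$$
U^\mu(y):=\int(x-y)^+\mu(dx)-(x_0-y)^+=x_0\wedge y-\int (x\wedge y)\,\mu(dx)>0 .
$$
Its surrogate speed measure is $\bar m^\mu:=\mu/U^\mu$.

The surrogate variance $2/\bar m^\mu$ has $\mu$-average $\int(x-x_0)^2\mu(dx)$, which is the second moment in (3). It is also the coefficient used for exponential maturities in [6, 7].

**Lemma 2.3 (Calibration equation).** *A regular $m$ gives $X_1\sim\mu$ if and only if $\rho_m\,m=\bar m^\mu$.*

*Proof.* We have $-(U^\mu)''+\mu=\delta_{x_0}$. The difference $w=U_m-U^\mu$ vanishes at $0$ and is $O(\sqrt y)$ at infinity, so $w=0$ whenever $|w|$ is convex. If $v_mm=\mu$, then $w''=0$ by (1). If $\rho_mm=\bar m^\mu$, then $w''=\bar m^\mu w$. In both cases $|w|$ is convex, so $U_m=U^\mu$. Given this identity, the two conditions are the same. ∎

For a chain, we call $\mu_i=m_iv_i$ its terminal masses and $\bar m_i=m_iv_i/U_i$ its surrogate masses. By (1),
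$$
\mu=e_1-AU,\qquad \bar m_i=\mu_i/U_i,\qquad U=(A+\operatorname{diag}\bar m)^{-1}e_1. \tag{4}
$$
Thus each of the vectors $\mu,U,\bar m$ is a smooth function of each of the others.

## 3 The finite-dimensional construction

### 3.1 An abstract matrix problem

Let $\mathcal J_n$ be the set of real tridiagonal $n\times n$ matrices with $J_{i+1,i}=1$ and $J_{i,i+1}>0$. Define
$$
F_J(z):=e^{J+\operatorname{diag}z}e_1,\qquad z\in\mathbb R^n .
$$
The *reduced map* $F_J^\flat:\mathbb R^{n-1}\to\mathbb R^{n-1}$ is obtained by setting $z_n=0$ and discarding the last output.

**Definition 3.1.** A $C^1$ map from an open subset of $\mathbb R^n$ to $\mathbb R^n$ is *$k$-fold* if it takes the same value at $k$ distinct points where its derivative is invertible.

Invertible affine changes of the output preserve this property. By the inverse function theorem, if $F_l\to F$ in $C^1_{\rm loc}$ and $F$ is $k$-fold, then $F_l$ is $k$-fold for large $l$. We refer to this as *stability*.

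### 3.2 Two additional states and a fold

For $J\in\mathcal J_n$, let $J^N\in\mathcal J_{n+1}$ be the extension with
$$
J^N_{n+1,n+1}=N,\qquad J^N_{n,n+1}=N^{n+5/2}e^{-N}.
$$

**Lemma 3.2 (Appending a state).** *After invertible affine changes of the outputs, depending on $N$, the following limits hold in $C^1_{\rm loc}$ as $N\to\infty$:*
$$
F^\flat_{J^N}(z)\to\bigl(F_J(z)_1,\dots,F_J(z)_{n-1},\ z_1+\dots+z_{n-1}+2z_n\bigr), \tag{5}
$$
$$
F_{J^N}(z,\zeta)\to\bigl(F_J(z)_1,\dots,F_J(z)_{n-1},\ e^\zeta(J_{nn}+z_n-\zeta),\ e^\zeta\bigr). \tag{6}
$$

The proof is in Appendix B.1. Informally, output $n$ is dominated by paths that run to the new state, stay there, and step back at the end. Such a path visits state $n$ twice and each earlier state once, which explains (5). In (6), the last two outputs determine $z_n$ and $\zeta$, so that only the reduced map remains.

**Proposition 3.3 (Four states).** *There is $J\in\mathcal J_4$ for which $F_J$ is 2-fold.*

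*Proof.* Let $J_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\phi(s)=F_{J_2}(2s,-s)_1$. Expand the exponential in powers of the off-diagonal part. All terms are nonnegative, and those of orders zero and two give
$$
\phi(s)\ge e^{2s}+\int_0^1t\,e^{s(3t-1)}\,dt .
$$
Hence $\phi(s)\to\infty$ as $s\to\pm\infty$. By Sard's theorem, there are $s_-<0<s_+$ with $\phi(s_-)=\phi(s_+)$ and $\phi'(s_\pm)\ne0$.

The map $z\mapsto(F_{J_2}(z)_1,\,z_1+2z_2)$ takes the same value at the two points $(2s_\pm,-s_\pm)$. Its Jacobian determinant there is $\phi'(s_\pm)$, so it is 2-fold. By (5) and stability, $F^\flat_{J_3}$ is 2-fold for $J_3=J_2^{N_1}$ with $N_1$ large.

Fix $N_1$ and apply (6) to $J_3$. The last two outputs of the limit depend only on $(z_3,\zeta)$ and have Jacobian determinant $e^{2\zeta}$. At $z_3=\zeta=0$, the first two outputs equal $F^\flat_{J_3}$. The limit is therefore 2-fold, and we may take $J=J_3^{N_2}$ with $N_2$ large. ∎

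## 4 From chains to smooth volatilities and the main theorem

We first realize the matrix examples as chains. We then pass to regular speed measures and bound the resulting volatilities.

### 4.1 Multiplicity for chains

**Proposition 4.1 (Chains with the same surrogate).** *Let $k\ge2$ and $n=4\lceil\log_2k\rceil$. There are points $y_1>\dots>y_n>0$ for which the map $(m_i)\mapsto(\bar m_i)$ is $k$-fold.*

The proof is in Appendix B.2.

**Remark 4.2.** Adding an absorbing state far above $y_1$ replaces $c_0=0$ by a small positive number and makes the process a bounded martingale. By stability, the map to the terminal masses remains $k$-fold. The two absorbed masses are determined by the total mass and the mean. Hence uniqueness in the problem of [9] already fails for a law with six atoms.

### 4.2 Persistence under smoothing

**Theorem 4.3 (Persistence of nondegenerate solutions).** *Let $m^*$ be a chain at which $(m_i)\mapsto(\bar m_i)$ has invertible derivative. Let $\bar m_l$ be regular measures converging vaguely to $\bar m^*=\rho_{m^*}m^*$. For every $r>0$ and all large $l$, there is a regular $m$ such that*
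$$
\rho_m\,m=\bar m_l,\qquad \max_i|\rho_m(y_i)-\rho_{m^*}(y_i)|\le r .
$$

The proof is in Appendix C. No condition is imposed on the tails of $\bar m_l$.

### 4.3 Bounds on a calibrated volatility

**Theorem 4.4 (Lognormal mixtures).** *Let $\mu$ be a finite mixture of lognormal laws with mean $x_0$. If a continuous positive $\sigma$ gives $X_1\sim\mu$, then $\sigma\in\mathcal V$.*

The proof is in Appendix D.

### 4.4 Main theorem

**Theorem 4.5 (Nonuniqueness at one maturity).** *Fix $T>0$, $x_0>0$ and $k\ge2$. There are pairwise distinct $\sigma_1,\dots,\sigma_k\in\mathcal V$ such that*
$$
C_{\sigma_1}(T,y)=\dots=C_{\sigma_k}(T,y)\qquad\text{for every }y>0 .
$$
*The common law of $X_T$ is a mixture of $4\lceil\log_2k\rceil+2$ lognormal laws. Moreover, every regular probability law with mean $x_0$ in some weak neighborhood of this mixture is the law of $X_T$ for at least $k$ continuous positive volatility functions.*

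*Proof.* By scaling, take $T=1$ and $x_0=y_1$, with the points of Proposition 4.1. That proposition gives $k$ nondegenerate chains with the same surrogate $\bar m^*$. Their ratios at the atoms, $\bar m_i^*/m_i$, form $k$ distinct vectors. By (4), the chains share their terminal masses $\mu_i^*$ and the function
$$
U^*(y)=x_0\wedge y-\sum_i\mu_i^*(y_i\wedge y)>0 .
$$
Evaluating at $y_n$ and $x_0$ shows that $p:=1-\sum_i\mu_i^*$ and $q:=x_0-\sum_i\mu_i^*y_i$ are positive. Put $\mu^\circ=p\delta_0+\sum_i\mu_i^*\delta_{y_i}$.

Suppose regular laws $\mu_l$ with mean $x_0$ converge weakly to $\mu^\circ$ on $[0,\infty)$. The 1-Lipschitz functions $U^{\mu_l}$ converge to $U^*$ pointwise, and hence locally uniformly. Thus $\bar m^{\mu_l}\to\bar m^*$ vaguely. Apply Theorem 4.3 to each chain, with $r$ small enough to separate their ratios, and then apply Lemma 2.3. For large $l$, this gives $k$ distinct volatilities calibrated to $\mu_l$. Since the sequence was arbitrary, the same holds for every regular law with mean $x_0$ in an open neighborhood $\mathcal O$ of $\mu^\circ$.

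For small $\varepsilon$, choose positive $p_0,p_\infty$ with
$$
p_0+p_\infty=p,\qquad \varepsilon p_0+p_\infty/\varepsilon=q .
$$
Let $Y_\varepsilon$ take the values $y_i,\varepsilon,1/\varepsilon$ with probabilities $\mu_i^*,p_0,p_\infty$. Let $Z$ be an independent standard normal variable. The law of $Y_\varepsilon e^{\varepsilon Z-\varepsilon^2/2}$ is a mixture of $n+2$ lognormal laws with mean $x_0$. It converges weakly to $\mu^\circ$, because $p_\infty\le\varepsilon q$. It therefore lies in $\mathcal O$ for small $\varepsilon$, and Theorem 4.4 places all $k$ volatilities in $\mathcal V$. ∎

### 4.5 Conditional moments at one lag

The functions in (3) are also known, up to normalization, as finite-time Kramers–Moyal coefficients. Lade [15] proposed inverting them numerically to remove the sampling bias; see also [11]. The full transition operator identifies a reversible scalar diffusion [10]. Its first two moments do not.

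**Theorem 4.6 (Identical moment surrogates).** *For every $\Delta t>0$ and $k\ge2$, there are $k$ distinct smooth positive 1-periodic functions $\sigma_j$ such that the diffusions $dX_t=\sigma_j(X_t)\,dW_t$ on $\mathbb R$ have the same functions $b_{\Delta t}$ and $\Sigma_{\Delta t}$.*

The proof is in Appendix E.

## 5 Conclusion

One step of a diffusion identifies a surrogate coefficient, but it does not always identify the ratio between the true coefficient and that surrogate. As a result, a complete and noiseless volatility smile can be generated by arbitrarily many smooth time-homogeneous models. The extra hypothesis in the theorem of Bouchouev and Isakov therefore cannot simply be dropped.

The construction uses widely separated scales. It gives no useful bound on $\sup\sigma/\inf\sigma$ or on the distance between solutions, and we do not claim that the ambiguity occurs at market parameter values. Natural next questions are whether it occurs near a constant volatility and whether two maturities always suffice.

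## Appendix A. Properties of the ratio

We prove Lemma 2.1.

### A.1 Extension and continuity

The functions $g_x(y)=x\wedge y$ satisfy $\langle u,g_x\rangle=u(x)$ in $H$. For a Radon measure $m$, the form $\int u^2\,dm$ on $H\cap L^2(m)$ is closed and densely defined. Compactly supported functions form a core. Indeed, multiply $u$ by a cutoff that equals one on $[2/R,R]$ and has derivative at most $2/y$ in absolute value, and use Hardy's inequality $u/y\in L^2$.

Let $M\ge0$ be the self-adjoint operator on $H$ associated with this form, and define
$$
U_m=(1-e^{-1/M})g_{x_0},\qquad v_m=M^{-1}e^{-1/M}g_{x_0}. \tag{7}
$$
Both scalar functions extend continuously to $[0,\infty]$ and are bounded by one. This gives the norm bounds. The identity $g_{x_0}-U_m=Mv_m$ is (1).

For regular $m$, the operator $M$ is injective, and (F2) gives $(1+\lambda M)^{-1}g_{x_0}=G_\lambda(x_0,\cdot)$. This is the Laplace transform of $M^{-1}e^{-t/M}g_{x_0}$. Hence (7) agrees with the definition in Section 2.2.

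Suppose $m_l\to m$ vaguely. Fix $f\in H$ and put $u_l=(1+M_l)^{-1}f$. Then
$$
\|u_l\|^2+\int u_l^2\,dm_l=\langle f,u_l\rangle .
$$
Along a subsequence, $u_l$ converges weakly and locally uniformly to some $u$, with $\int u^2\,dm\le\liminf\int u_l^2\,dm_l$. Passing to the limit against compactly supported test functions gives $u=(1+M)^{-1}f$. The displayed identity then yields $\limsup\|u_l\|^2\le\|u\|^2$.

Thus $(1+M_l)^{-1}\to(1+M)^{-1}$ strongly. The same holds for continuous functions of these operators, which proves (a).

For a chain, the span of the $g_{y_i}$ is invariant under $M$ and consists of the piecewise linear functions described in (b). In nodal coordinates, $M=A^{-1}D$ and $g_{x_0}=A^{-1}e_1$. This gives (2). Positivity holds because $-D^{-1}A$ is irreducible with nonnegative off-diagonal entries.

### A.2 Monotonicity

We use the path-exchange argument of Karlin and McGregor [14]. For $s<1$, put
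$$
\alpha(s)=p_{1-s}(x_0,x_0),\qquad \beta(s)=\int_0^{1-s}p_t(x_0,x_0)\,dt,
$$
and set both to zero for $s\ge1$. By (F1),
$$
v_m(y)=\mathbb E_y\alpha(\tau_{x_0}),\qquad U_m(y)=\mathbb E_y\beta(\tau_{x_0}). \tag{8}
$$
On $[0,1)$, $\alpha$ is nondecreasing and $\beta$ is decreasing. Hence the antisymmetric function $\Theta(s,s')=\beta(s)\alpha(s')-\alpha(s)\beta(s')$ is nonnegative for $s\le s'$.

Let $y$ lie between $x_0$ and $y'$. Run independent copies from $y$ and $y'$, with hitting times $\tau,\tau'$ of $x_0$. Then
$$
U_m(y)v_m(y')-v_m(y)U_m(y')=\mathbb E\,\Theta(\tau,\tau').
$$
The event that the copies meet before either reaches $x_0$ contributes zero, by the strong Markov property and antisymmetry. On its complement, continuity of paths gives $\tau\le\tau'$. This proves (c). ∎

## Appendix B. Finite-dimensional limits

The maps in this appendix are holomorphic, and all estimates are uniform for $(z,\zeta)$ in compact complex sets. Cauchy's estimates therefore give convergence in $C^1_{\rm loc}$.

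### B.1 Proof of Lemma 3.2

Put $B=J+\operatorname{diag}z$, $\eta=N^{n+5/2}e^{-N}$, $R=(N+\zeta-B)^{-1}$ and $u=F_{J^N}(z,\zeta)$. Expand the exponential in powers of $\eta$ by Duhamel's formula. At $\eta=0$, the semigroup has norm at most $e^{(N+C)t}$. The terms of order at least two therefore sum to $O(\eta^2e^N)$.

At order zero, the first $n$ components at time $t$ are $e^{tB}e_1$, and the last is
$$
w(t)=\int_0^te^{(N+\zeta)(t-s)}(e^{sB})_{n1}\,ds=e^{(N+\zeta)t}R_{n1}+O(1).
$$
At order one, the last component is $O(\eta e^N)$, and the first $n$ are
$$
\eta\int_0^1e^{(1-t)B}e_n\,w(t)\,dt=\eta e^{N+\zeta}R_{n1}\,Re_n+O(\eta).
$$
Consequently, for $j\le n$,
$$
\begin{aligned}
u_j&=F_J(z)_j+N^{n+5/2}e^\zeta R_{jn}R_{n1}+O(e^{-N/2}),\\
e^{-N}u_{n+1}&=e^\zeta R_{n1}+O(e^{-N/2}).
\end{aligned} \tag{9}
$$

Let $\kappa_j=\prod_{i=j}^{n-1}J_{i,i+1}$, so that $\kappa_n=1$, and let $S_j=\sum_{i=j}^n(J_{ii}+z_i-\zeta)$. The Neumann series for $R$ gives
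$$
\begin{aligned}
R_{jn}&=\kappa_jN^{j-n-1}\bigl(1+S_j/N+O(N^{-2})\bigr),\\
R_{n1}&=N^{-n}\bigl(1+S_1/N+O(N^{-2})\bigr).
\end{aligned} \tag{10}
$$

First take $\zeta=0$. For $j<n$, equations (9) and (10) give
$$
u_j-\kappa_jN^{j-n+3/2}\to F_J(z)_j,\qquad N^{-1/2}(u_n-N^{3/2})\to S_1+S_n .
$$
Up to an additive constant, this is (5).

For general $\zeta$, put $\omega=N^ne^{-N}u_{n+1}$. Then $\omega\to e^\zeta$, and $u_j=F_J(z)_j+N^{5/2}R_{jn}\omega+o(1)$ for $j\le n$. Hence, for $j<n$,
$$
u_j-\kappa_jN^{j-n+3/2}\omega\to F_J(z)_j,\qquad N^{-1/2}(u_n-N^{3/2}\omega)\to e^\zeta S_n .
$$
This is (6). ∎

### B.2 Proof of Proposition 4.1

**Multiplying the number of solutions.** Let $J'\in\mathcal J_{n'}$ and $J''\in\mathcal J_{n''}$. Form a tridiagonal matrix $J$ with diagonal blocks $J'-\lambda$ and $J''$, joined by the subdiagonal entry $1$ and a superdiagonal entry $\eta$. When $\eta=0$, the two blocks of $F_J(z',z'')$ are $e^{-\lambda}F_{J'}(z')$ and
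$$
\int_0^1e^{(1-t)(J''+\operatorname{diag}z'')}e_1\;e^{-\lambda t}\bigl(e^{t(J'+\operatorname{diag}z')}\bigr)_{n'1}\,dt .
$$
The last factor equals $t^{n'-1}(1+O(t))/(n'-1)!$. Thus $\lambda^{n'}$ times the integral tends to $F_{J''}(z'')$ as $\lambda\to\infty$.

Suppose the two maps are $k'$-fold and $k''$-fold. By stability, $F_J$ is $k'k''$-fold for large $\lambda$ and then small $\eta>0$. Starting from Proposition 3.3, we obtain $J\in\mathcal J_n$ with $n=4\lceil\log_2k\rceil$ for which $F_J$ is $k$-fold.

**Realizing the matrix.** For large $\Lambda$, set $c_0=0$, $c_1=1$ and
$$
c_{i+1}=\frac{\Lambda^2c_i}{J_{i,i+1}},\qquad y_i=\sum_{j=i}^n\frac1{c_j},\qquad m_i(z)=\frac{c_{i-1}+c_i}{\Lambda-J_{ii}-z_i}.
$$
The points $y_i$ do not depend on $z$. On any fixed bounded open set, $z\mapsto m(z)$ is a diffeomorphism onto a set of positive vectors once $\Lambda$ is large.

By (2), the terminal masses are $\mu=e^Qe_1$ with $Q=-AD^{-1}$. We have
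$$
Q_{ii}=-\Lambda+J_{ii}+z_i,\qquad \frac{Q_{i+1,i}}\Lambda=\frac{c_i}{\Lambda m_i}\to1,\qquad \Lambda Q_{i,i+1}=\frac{\Lambda c_i}{m_{i+1}}\to J_{i,i+1}.
$$
With $S=\operatorname{diag}(1,\Lambda,\dots,\Lambda^{n-1})$, this says $S^{-1}QS+\Lambda\to J+\operatorname{diag}z$. Therefore $e^\Lambda S^{-1}\mu\to F_J(z)$. By stability, $m\mapsto\mu$ is $k$-fold for large $\Lambda$. By (4), so are $m\mapsto U$ and $m\mapsto\bar m$. ∎

## Appendix C. Persistence

We prove Theorem 4.3 by finding a fixed point of $\Phi_l(\rho):=\rho_{\bar m_l/\rho}$.

**The finite-dimensional part.** Write $[\rho]=(\rho(y_i))_{i\le n}$, $\rho^*=\rho_{m^*}$ and $\xi^*=[\rho^*]$. Define
$$
m(\xi)=\sum_i\frac{\bar m_i^*}{\xi_i}\delta_{y_i},\qquad \Psi(\xi)=[\rho_{m(\xi)}].
$$
Then $\Psi(\xi^*)=\xi^*$, and the surrogate masses of $m(\xi)$ are $\bar m_i^*\Psi_i(\xi)/\xi_i$. The nondegeneracy assumption therefore says that $K=\mathrm{Id}-\Psi'(\xi^*)$ is invertible.

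The map $\xi\mapsto\xi-K^{-1}(\xi-\Psi(\xi))$ fixes $\xi^*$ and has zero derivative there. For small $r$, it sends the closed ball of radius $r$ about $\xi^*$ into the ball of radius $r/2$. It suffices to treat such $r$.

**An invariant set.** Fix a compact interval $I\subset(0,\infty)$ containing all atoms in its interior, and put $a=\frac12\min_I\rho^*$. Give $C(0,\infty)$ the locally uniform topology. The set
$$
\mathcal C=\bigl\{\rho\in C(0,\infty):\ \rho\ge a,\ \ \|\rho-\rho^*\|_{H^1(I)}\le1,\ \ |[\rho]-\xi^*|\le r\bigr\}
$$
is closed and convex, and it contains $\max(\rho^*,a)$. We claim that
$$
\sup_{\rho\in\mathcal C}\bigl\|\Phi_l(\rho)-\rho_{m([\rho])}\bigr\|_{H^1(I)}\longrightarrow0 . \tag{11}
$$
Indeed, any sequence $\rho_l\in\mathcal C$ has a subsequence converging uniformly on $I$, say with $[\rho_l]\to\xi$. Outside $I$, we have $1/\rho_l\le1/a$, and the mass of $\bar m_l$ on compact sets tends to zero. Thus $\bar m_l/\rho_l\to m(\xi)$ vaguely, and Lemma 2.1(a)–(b) gives (11).

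Choose smooth functions $\chi_i$ supported in $I$ with $\chi_i(y_j)=\delta_{ij}$. Set
$$
\begin{aligned}
\mathcal N(\rho)&=[\rho]-K^{-1}\bigl([\rho]-[\Phi_l(\rho)]\bigr),\\
\mathcal T\rho&=\Phi_l(\rho)+\sum_i\bigl(\mathcal N(\rho)-[\Phi_l(\rho)]\bigr)_i\,\chi_i .
\end{aligned}
$$
Then $[\mathcal T\rho]=\mathcal N(\rho)$. By (11), this vector is within $r$ of $\xi^*$ for large $l$.

Taking first $r$ small and then $l$ large makes both $\Phi_l(\rho)$ and $\mathcal T\rho$ arbitrarily close to $\rho^*$ in $H^1(I)$, uniformly on $\mathcal C$. In particular, both are at least $a$ on $I$. Outside $I$, Lemma 2.1(c) gives
$$
\mathcal T\rho=\Phi_l(\rho)\ge\Phi_l(\rho)(x_0)\ge a .
$$
Hence $\mathcal T\mathcal C\subset\mathcal C$.

**The fixed point.** Fix such an $l$. The map $\mathcal T$ is continuous by Lemma 2.1(a). For $\rho\in\mathcal C$, (F3) gives $U_{\bar m_l/\rho}\ge U_{\bar m_l/a}>0$. Together with the norm bounds in Lemma 2.1(a), this shows that $\mathcal T\mathcal C$ is locally bounded and equicontinuous.

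By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty closed convex subset of a Fréchet space has a fixed point if its range is relatively compact. Let $\rho=\mathcal T\rho$. Then $[\rho]=\mathcal N(\rho)$, so $[\rho]=[\Phi_l(\rho)]$. The correction in $\mathcal T$ therefore vanishes, and $\rho=\Phi_l(\rho)$. The measure $m=\bar m_l/\rho$ has the required properties. ∎

## Appendix D. Regularity of the calibrated volatility

We prove Theorem 4.4. Write $\rho=\rho_m$, $U=U_m=U^\mu$ and $\ell(y)=1+|\log(y/x_0)|$. Constants may depend on $\mu$ and $m$.

Consider one lognormal component, and let $\gamma$ be the normal density of its logarithm, with variance $s^2$. Its call price is
$$
y\int_0^\infty(e^t-1)\gamma(\log y+t)\,dt\sim \frac{s^4y\,\gamma(\log y)}{\log^2y}\qquad(y\to\infty).
$$
Its put price has the same equivalent as $y\to0$, and its density is $\gamma(\log y)/y$. Since $U$ is the call price above $x_0$ and the put price below $x_0$, summing over components gives $U\asymp y^2\mu/\ell^2$. Lemma 2.3 then yields
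$$
\sigma^2=\frac{2\rho U}{y^2\mu}\asymp\frac{\rho}{\ell^2},\qquad U\ge e^{-C\ell^2}. \tag{12}
$$

### D.1 Smoothness

For $j\ge1$, let $w_j=M^{-j}e^{-1/M}g_{x_0}\in H$. These functions satisfy $-w_j''=mw_{j+1}$, and $m=\mu/w_1$. If $m$ and all $w_j$ are $C^r$, these identities show that they are $C^{r+2}$. Starting from $r=0$, we find that $\sigma$ is smooth.

### D.2 Lower bound

Suppose $h=|\log(y/x_0)|\ge4$. Let $I_y$ consist of the points $z$ on the same side of $x_0$ as $y$ with $h/2\le|\log(z/x_0)|\le h$. By Lemma 2.1(c) and (12),
$$
\sigma^2\le s^2:=C\rho(y)/h^2\qquad\text{on }I_y .
$$
A path from $y$ to $x_0$ must visit the logarithmic midpoint of $I_y$ and then leave $I_y$. This requires a displacement $h/4$ in $\log X$.

If $s\le1$, the drift of $\log X$ contributes at most $1/2\le h/8$ during a unit of time in $I_y$. The exponential martingale inequality, (8) and (12) give
$$
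e^{-Ch^2}\le U(y)\le U(x_0)\,\mathbb P_y(\tau_{x_0}<1)\le2U(x_0)\,e^{-h^2/(128s^2)} .
$$
Thus $s$ is bounded below independently of $y$, and $\rho(y)\ge ch^2$. By (12) and continuity, $\inf\sigma>0$. Equivalently,
$$
m(z)\le C/z^2. \tag{13}
$$

### D.3 Upper bound

Fix $y\ne x_0$. Let $I$ be the interval between $x_0$ and $y$, and write $\ell=\ell(y)$. We first show that
$$
\int_Ip_s(z,z)\,m(dz)\le C\ell s^{-1/2},\qquad0<s\le1. \tag{14}
$$

Let $I'$ be an interval containing $z$, and put $u=G_\lambda(z,\cdot)$. By (F2), $u(z)=\int u'^2+\lambda\int u^2\,dm$. For $z'\in I'$,
$$
u(z)^2\le2u(z')^2+2|I'|\int u'^2 .
$$
Averaging over $z'$ against $m$ gives $G_\lambda(z,z)\le2|I'|+2/(\lambda m(I'))$. By (F1), $sp_s(z,z)\le eG_{1/s}(z,z)$. Therefore
$$
\int_{I'}p_s(z,z)\,m(dz)\le2e\bigl(1+|I'|m(I')/s\bigr).
$$
Partition $I$ into at most $\ell/\sqrt s$ intervals of logarithmic length at most $\sqrt s$. Each has $|I'|m(I')\le Cs$ by (13). This proves (14).

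Put $f(t)=p_t(x_0,y)$, and let $*$ denote convolution in time. Integrating the Chapman–Kolmogorov identity over the intermediate time gives
$$
tf(t)=\int_0^\infty\bigl(p(x_0,z)*p(z,y)\bigr)(t)\,m(dz). \tag{15}
$$
For $z\in I$, (F2) gives $G_\lambda(x_0,z)G_\lambda(z,y)=G_\lambda(x_0,y)G_\lambda(z,z)$. The integrand is then $f*p(z,z)$.

For $z$ beyond $y$, (F1) gives $p(x_0,z)=\vartheta*p(y,z)$, where $\vartheta$ is the law of $\tau_y$ from $x_0$. These points contribute at most the convolution of $\vartheta$ with $s\mapsto sp_s(y,y)$. Since
$$
sp_s(y,y)\le\int_0^sp_{s'}(y,y)\,ds',\qquad \vartheta*p(y,y)=f,
$$
their contribution is at most $\int_0^tf$. The points beyond $x_0$ obey the same bound by symmetry. Combining these bounds with (14) and (15), we obtain
$$
tf(t)\le C\ell\int_0^t\frac{f(s)}{\sqrt{t-s}}\,ds,\qquad0<t\le1 .
$$

Apply this inequality at $t=1$, and apply it again to the integrand on $[1/2,1]$. Using $\int_s^1((1-t)(t-s))^{-1/2}dt=\pi$, we find
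$$
f(1)\le C(\ell+\ell^2)\int_0^1f(s)\,ds .
$$
Thus $\rho(y)\le C\ell^2$, and (12) gives $\sup\sigma<\infty$. ∎

## Appendix E. Periodic diffusions with the same moments

We prove Theorem 4.6. By scaling, we may take $\Delta t=1$ and any period $P$. Let $\mathbb T=\mathbb R/P\mathbb Z$.

**The ratio on the circle.** For a nonzero finite measure $m$ on $\mathbb T$, let $u_\lambda\in H^1(\mathbb T)$ solve $-u_\lambda''+\lambda mu_\lambda=1$. Let $\Gamma$ be the upward-oriented boundary of $\{|\lambda|\ge1,\ |\arg\lambda|\le3\pi/4\}$. Define
$$
U_m=\frac1{2\pi i}\int_\Gamma\frac{e^\lambda}{\lambda}u_\lambda\,d\lambda,\qquad v_m=\frac1{2\pi i}\int_\Gamma e^\lambda u_\lambda\,d\lambda .
$$
For $\lambda\in\Gamma$,
$$
\Bigl|\int|u'|^2+\lambda\int|u|^2\,dm\Bigr|\ge c\|u\|_{H^1}^2,
$$
where $c$ depends only on $P$ and a lower bound for $m(\mathbb T)$. Hence $u_\lambda$ exists and is uniformly bounded in $H^1$.

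Since $H^1(\mathbb T)$ embeds compactly in $C(\mathbb T)$, weak convergence of measures gives norm convergence of these forms for each $\lambda$. By dominated convergence, $(U_m,v_m)$ depends continuously on $m$ with values in $H^1\times H^1$. Moreover,
$$
-U_m''+v_m m=1. \tag{16}
$$

For regular $m=2/\sigma^2$, the function $u_\lambda(y)$ is the Laplace transform of $\mathbb E_y[1/m(X_t)]$. Thus $U_m$ and $v_m$ are positive, and Itô's isometry gives $\Sigma_1=2U_m$. Also $b_1=0$.

**Atomic solutions.** Take the points of Proposition 4.1, let $P>y_1$, and add an atom at $y_{n+1}=0$. Replace $c_0$ by $1/(P-y_1)$. Let $A^\circ$ be the cyclic version of $A$, and let $\nu_i$ be half the sum of the two gaps adjacent to $y_i$.

Testing against piecewise linear functions shows that the nodal values of $U_m$ and $v_m$ are $U(1)$ and $\dot U(1)$, where
$$
D\dot U=\nu-A^\circ U,\qquad U(0)=0 .
$$
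These values are positive. Between atoms, $v_m$ is linear and $U_m$ is concave, so both functions are positive everywhere.

Put $m_{n+1}=1/(\varepsilon\theta)$ with $\theta>0$. The system depends analytically on $\varepsilon\theta$ near zero. As $\varepsilon\to0$, the outputs $(U_1,\dots,U_n,U_{n+1}/\varepsilon)$ at time one converge in $C^1_{\rm loc}$ to
$$
\Bigl(U^P(1),\ \ \theta\int_0^1\bigl(\nu_{n+1}+c_0U_1^P+c_nU_n^P\bigr)\,dt\Bigr).
$$
Here $U^P$ solves the first $n$ equations with $U_{n+1}=0$. The coefficient of $\theta$ is positive, so this map is $k$-fold whenever $(m_1,\dots,m_n)\mapsto U^P(1)$ is.

As $P\to\infty$, we have $c_0\to0$ and $(2\nu_i/P)_{i\le n}\to e_1$. Thus $2U^P(1)/P$ converges in $C^1_{\rm loc}$ to the $k$-fold map $m\mapsto U$ of (2). Choose $P$ large and then $\varepsilon$ small. The relations (4) hold with $A^\circ,\nu$ in place of $A,e_1$. We obtain $k$ nondegenerate atomic measures on $\mathbb T$ with the same surrogate $\bar m^*=\rho_mm$.

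**Smoothing.** Choose smooth positive $\bar m_l\to\bar m^*$ weakly. The proof in Appendix C applies with $I=\mathbb T$. There is no region outside $I$, and $\mathcal C$ is itself compact, so Lemma 2.1(c) and (F3) are not needed.

For large $l$, we obtain $k$ distinct regular measures with $\rho_mm=\bar m_l$. By (16), each $U_m$ is the unique periodic solution of $-U''+\bar m_lU=1$. They therefore have the same $\Sigma_1$.

Finally, the functions $w_j=(2\pi i)^{-1}\int_\Gamma\lambda^je^\lambda u_\lambda\,d\lambda$ satisfy $w_j''=mw_{j+1}$ for $j\ge0$, and $m=\bar m_lU/w_0$ with $U$ smooth. The argument of Appendix D.1 shows that $m$, and hence $\sigma=\sqrt{2/m}$, is smooth. ∎
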